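\documentclass[aos,preprint]{imsart}
\RequirePackage{amsthm,amsmath,amsfonts,amssymb}
\RequirePackage[authoryear]{natbib}
\usepackage{booktabs,tabularx}
\startlocaldefs
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}_r(\mathbf H)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\endlocaldefs

\begin{document}
\begin{frontmatter}
\title{The Sequential Depth of Flow Matching under Gaussian-Channel Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Sequential Depth of Flow Matching}

\begin{abstract}
We determine how many sequential rounds of velocity evaluations are needed
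to follow the flow matching ODE when the evaluations in a round are made in
parallel. The dimension $d$ is fixed and the target satisfies
Gaussian-channel regularity of order $r\geq2$. Under this condition, Gao,
Huang, Jiao and Zheng obtain a Wasserstein-$2$ rate $n^{-r/(d+2r)}$ from
$n$ observations, using about $n^{r/(d+2r)}$ sequential Euler steps. For
sufficiently large class constants, we show that the minimax error for the
time-one flow map with $k$ rounds of $N$ evaluations is $N^{-s_k/d}$, up to
logarithmic factors, where $s_k=(r+1)+\cdots+(r+1)^k$. The lower bound
covers every adaptive randomized solver with access to the exact velocity.
With a sufficiently large power of $L=\log(1/\epsilon)$ evaluations per
round, the number of rounds needed for accuracy $\epsilon$ is
$\log_{r+1}(L/\log L)+O(1)$. The matching solver tolerates mean square
velocity errors and retains the statistical rate in $O(\log\log n)$ rounds.
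The inverse map behaves differently: it can be computed in a single round
of polylogarithmically many evaluations.
\end{abstract}
\end{frontmatter}

\section{Introduction}
A flow matching model turns a Gaussian vector into a sample by moving it
along an ordinary differential equation (ODE) whose velocity is fitted by
regression \citep{lipman2023,liu2023,albergo2023}. The time-one map of this
ODE assigns an output to each Gaussian input. Numerical solvers, including
parallel ones \citep{shih2023}, approximate this map, and its inverse
encodes a data point as noise \citep{song2021}. Each evaluation of the
velocity is a pass through a network. Evaluations at points known in
advance can run simultaneously, so the delay before a sample appears is
governed by the number of rounds that must wait for earlier answers.

\citet{gao2024} give an end-to-end guarantee under a condition on the
target called Gaussian-channel regularity, GCR$(r)$. Up to logarithms,
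their estimator has Wasserstein-$2$ ($W_2$) error $n^{-r/(d+2r)}$ and
takes $n^{r/(d+2r)}$ Euler steps, one after another. They also prove two
properties that Euler's method does not exploit. The velocity has $r$
bounded spatial derivatives, and it is analytic in time on discs that
shrink towards the terminal time. We ask how far the number of sequential
steps can be reduced by any method.

The answer comes from the end of the trajectory. At time $t$, the velocity
is analytic on the spatial scale $1-t$, while its uniform smoothness is
only of order $r$. A feature of the target of width $\eta$ therefore acts
when $1-t$ is of order $\eta$ or smaller. If it lies near the endpoint, it
can move the endpoint by about $\eta^{r+1}$. A solver must locate the
endpoint in order to inspect the right feature, and it must inspect the
feature in order to locate the endpoint more precisely. When the endpoint
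is known to within $\delta$, a round of $N$ evaluations resolves features
of width $\delta N^{-1/d}$. This suggests the recursion
\[
 \delta_i=(\delta_{i-1}N^{-1/d})^{r+1},\qquad \delta_0=1,
\]
whose solution is $\delta_k=N^{-s_k/d}$ with
\begin{equation}\label{eq:sk}
 s_k=(r+1)+(r+1)^2+\cdots+(r+1)^k .
\end{equation}

\smallskip\noindent
We prove that this recursion is exact up to logarithms. There are three
results.
\begin{itemize}
\item \textit{A lower bound for all solvers.}
Any solver that uses $k$ rounds of $N$ exact evaluations has error at least
$\{CN^{1/d}\log(eN)\}^{-s_k}$, with probability at least one half, on some
GCR$(r)$ target (Theorem \ref{thm:lower}). The constant does not depend on
$k$ or $N$. The hard targets carry one random perturbation for each round,
and each perturbation hides the relevant part of the next.

\item \textit{A matching solver for learned velocities.}
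Repeated local refinement attains the exponent $s_k/d$
(Theorem \ref{thm:upper}). A mean square error in the velocity enters
additively, with a constant independent of the number of rounds. The rate
of \citet{gao2024} is thus retained with
$\log_{r+1}(\log n/\log\log n)+O(1)$ rounds of polylogarithmic size
(Corollary \ref{cor:learned}).

\item \textit{An asymmetry between generation and encoding.}
The inverse map can be computed to accuracy $\epsilon$ in one round of
polylogarithmic size (Theorem \ref{thm:inverse}). Generation in one round
needs about $\epsilon^{-d/(r+1)}$ evaluations, although the two maps are
inverse to each other and both are Lipschitz.
\end{itemize}

The dimension is fixed throughout, and cost is measured in evaluations of
the velocity. The lower bound concerns the distance from the true flow
started at the same input, which is the coupling used by
\citet{gao2024} to bound $W_2$. It does not constrain samplers that
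abandon this coupling.

Section \ref{sec:model} describes the targets and solvers, and Section
\ref{sec:results} states the results. Section \ref{sec:regularity} proves
the analytic estimates. Section \ref{sec:upper} constructs the solvers and
Section \ref{sec:lower} proves the lower bound. Section \ref{sec:related}
discusses earlier work.

\section{Model and parallel evaluation of the velocity}\label{sec:model}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum
norm, and $\varphi_{h^2}$ for the centered Gaussian density with covariance
$h^2I_d$. Put $\varphi=\varphi_1$. The constants $c,C>0$ may depend on
$d$, $r$ and the class constants, and may change from line to line.

\subsection{The interpolation and the target class}
Let $Y$ have density $p$, let $Z$ be an independent standard Gaussian
vector, and let $p_t$ be the density of $X_t=(1-t)Z+tY$. The velocity is
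$v^*(t,x)=\E[Y-Z\mid X_t=x]$. Let $\bar X_t$ solve
$d\bar X_t/dt=v^*(t,\bar X_t)$ with $\bar X_0=Z$, and define the flow map
$F_p$ by $F_p(Z)=\bar X_1$. Velocity errors are measured in the regression
norm
\[
 \|e\|_P^2=\int_0^1\int_{\R^d}|e(t,x)|^2p_t(x)\,dx\,dt .
\]
Let $\Pi_{\lambda,b}$ be the law with density proportional to
$e^{b^\top y-\lambda|y|^2/2}p(y)$, and set $q_h=p*\varphi_{h^2}$ and
$\ell_h=\log q_h$. For $t<1$, Bayes' formula gives
\begin{equation}\label{eq:posterior}
 v^*(t,x)=\frac{m-x}{1-t},\qquad m=\E_{\Pi_{\lambda,b}}Y,\quad
 \lambda=\frac{t^2}{(1-t)^2},\quad b=\frac{tx}{(1-t)^2}.
\end{equation}
For $1/2\leq t<1$, Tweedie's formula turns this into
\begin{equation}\label{eq:tweedie}
 v^*(t,x)=\frac xt+\frac ht\nabla\ell_h(x/t),\qquad h=\frac{1-t}{t}.
\end{equation}

\begin{assumption}[Gaussian-channel regularity]
Let $r\geq2$ be an integer and
$\mathbf H=(M_\mu,C_{\rm low},H_1,\ldots,H_{r+1})$. A density belongs to
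$\Q$ if its mean has norm at most $M_\mu$, its moment generating function
is finite everywhere, and
\[
 \operatorname{Cov}_{\Pi_{\lambda,b}}(Y)\preceq C_{\rm low}I_d,\qquad
 |\nabla\ell_h(x)|\leq H_1(1+|x|),\qquad
 h\|D^j\ell_h\|_\infty\leq H_j
\]
for all $0\leq\lambda\leq1$, $0<h\leq1$, $b,x\in\R^d$ and
$2\leq j\leq r+1$.
\end{assumption}

We use the following facts from \citet{gao2024}. Parts (i)--(iii) are their
Theorem 4.1. Part (iv) is their Proposition 4.7 together with the remark on
translations that follows it.

\begin{proposition}[Known regularity]\label{prop:known}
Parts (i)--(iii) hold uniformly over $p\in\Q$.
\begin{itemize}
\item[(i)] The velocity is continuous on $[0,1]\times\R^d$, with
$v^*(1,x)=x$, $|v^*(t,x)|\leq C(1+|x|)$ and
$\|D_x^jv^*\|_\infty\leq C$ for $1\leq j\leq r$. The variable $\bar X_t$
has density $p_t$ for $0\leq t\leq1$.
\item[(ii)] For all $\lambda\geq0$ and $b$,
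$\operatorname{Cov}_{\Pi_{\lambda,b}}(Y)\preceq C(1+\lambda)^{-1}I_d$.
\item[(iii)] If $A\geq1$, $|x|_\infty\leq A$ and $t<1$, then
$v^*(\cdot,x)$ extends holomorphically to the disc of radius $c(1-t)/A$
about $t$, with modulus at most $CA$.
\item[(iv)] There are constants $\mathbf H_*$, depending only on $d$ and
$r$, with the following property. If $\varphi(1+g)$ is a centered
probability density and $\max_{0\leq j\leq r}\|D^jg\|_\infty\leq1/2$, then
its translates by vectors in $[0,1]^d$ lie in
$\mathcal Q_r(\mathbf H_*)$.
\end{itemize}
\end{proposition}

\subsection{Solvers with few rounds}
A \emph{$(k,N)$-solver} receives an input vector and an independent random
seed, and has access to a field $f:[0,1]\times\R^d\to\R^d$. In each of $k$
rounds it selects at most $N$ points $(t,x)$ and is told the values of $f$
there. The points may be any measurable functions of the input, the seed
and the answers from earlier rounds. The solver then returns a vector
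$\widehat X$. We count only evaluations of $f$ and place no limit on other
computation. Euler's method with $K$ steps is a $(K,1)$-solver, and a
parallel Picard method uses one round per sweep.

With input $Z$ and $f=v^*$, define the minimax error and the depth by
\[
 \mathfrak e(k,N)=\inf_{(k,N)\text{-solvers}}\ \sup_{p\in\Q}
 \{\E|\widehat X-F_p(Z)|^2\}^{1/2},
\]
\[
 \mathfrak d(\epsilon,N)=\min\{k\geq1:\mathfrak e(k,N)\leq\epsilon\}.
\]

\section{Lower bound and sampling guarantees}\label{sec:results}
Recall the exponents $s_k$ from \eqref{eq:sk}.

\begin{theorem}[Lower bound for every solver]\label{thm:lower}
Let $\mathbf H\geq\mathbf H_*$ componentwise. There is a constant $C$,
depending only on $d$ and $r$, such that for all $k,N\geq1$ and every
$(k,N)$-solver with access to $v^*$, some $p\in\Q$ satisfies
\[
 \Pp\Bigl[\,|\widehat X-F_p(Z)|\geq\{CN^{1/d}\log(eN)\}^{-s_k}\Bigr]
 \geq\frac12 .
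\]
The probability is over $Z$ and the seed. The target can be chosen smooth
and equal to a Gaussian density outside a fixed cube.
\end{theorem}

For the upper bounds, fix $\Lambda<\infty$ and write $L=\log(1/\epsilon)$.
Call a Borel field $f$ \emph{admissible} if every $f(t,\cdot)$ is
$\Lambda$-Lipschitz and $|f(t,0)|\leq L$. The true velocity is admissible
when $\Lambda$ is large and $\epsilon$ is small. In the next two theorems,
$C$ and $\epsilon_0>0$ depend only on $d$, $r$, $\mathbf H$ and $\Lambda$.

\begin{theorem}[Generation by local refinement]\label{thm:upper}
For $\epsilon\leq\epsilon_0$, $M\geq1$ and $k\geq1$, there is a
$(k,N)$-solver with $N\leq M^dL^{6d+9}$ such that, for every $p\in\Q$ and
every admissible $f$,
\[
 \{\E|\widehat X-F_p(Z)|^2\}^{1/2}
 \leq C\bigl(M^{-s_k}+\epsilon+\|f-v^*\|_P\bigr).
\]
\end{theorem}

\begin{theorem}[Encoding in one round]\label{thm:inverse}
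For $\epsilon\leq\epsilon_0$, there is a $(1,N)$-solver with
$N\leq L^{6d+9}$ such that, for every $p\in\Q$ and every admissible $f$,
its output on input $Y\sim p$ satisfies
\[
 \{\E|\widehat X-F_p^{-1}(Y)|^2\}^{1/2}
 \leq C\bigl(\epsilon+\|f-v^*\|_P\bigr).
\]
\end{theorem}

\begin{corollary}[Exact exponents and depth]\label{cor:depth}
Let $\mathbf H\geq\mathbf H_*$. For each fixed $k$ and all large $N$,
\[
 c_kN^{-s_k/d}(\log N)^{-s_k}\leq\mathfrak e(k,N)
 \leq C_kN^{-s_k/d}(\log N)^{(6d+9)s_k/d}.
\]
For small $\epsilon$, uniformly over $L^{12d+18}\leq N\leq1/\epsilon$,
\[
 \mathfrak d(\epsilon,N)=\log_{r+1}\frac{\log(1/\epsilon)}{\log N}+O(1).
\]
\end{corollary}

At $r=2$, the first four rounds give the exponents $3/d$, $12/d$, $39/d$
and $120/d$. The second assertion identifies the depth up to an additive
constant, and the regularity order is the base of the logarithm.

\textit{Learned velocities.}
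Let $\widehat v_n$ be the estimator of \citet{gao2024}, and put
\[
 \mathfrak r_n=n^{-r/(d+2r)}(\log n)^{r(d+9)/(2(d+2r))}.
\]
Their Theorems 3.1 and 5.1 state that
$\E\|\widehat v_n-v^*\|_P^2\leq C\mathfrak r_n^2$, that
$\widehat v_n(t,\cdot)$ is $C$-Lipschitz, and that
$\|\widehat v_n\|_\infty\leq C\sqrt{\log n}$.

\begin{corollary}[The statistical rate in few rounds]\label{cor:learned}
For large $n$, the solver of Theorem \ref{thm:upper} applied to
$\widehat v_n$ produces a law $\widehat p_n$ with
$\sup_{p\in\Q}\E W_2(\widehat p_n,p)\leq C\mathfrak r_n$ under either of
the following budgets:
\begin{itemize}
\item[(a)] $k$ rounds of $n^{rd/\{(d+2r)s_k\}}(\log n)^{6d+9}$ evaluations,
for any $k\geq1$;
\item[(b)] $\log_{r+1}(\log n/\log\log n)+O(1)$ rounds of
$(\log n)^{7d+9}$ evaluations.
\end{itemize}
\end{corollary}

A solver that follows the flow to accuracy $C\mathfrak r_n$ for every
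admissible field of this accuracy must do so for $v^*$ itself. When
$\mathbf H\geq\mathbf H_*$, Theorem \ref{thm:lower} therefore shows that
such a solver can improve neither the power of $n$ in (a) nor, beyond an
additive constant, the number of rounds in (b).

\begin{remark}[Distributional error]
In dimension one, $F_p$ is increasing. If a deterministic solver has
nondecreasing output as a function of its input, then
$\{\E|\widehat X-F_p(Z)|^2\}^{1/2}$ equals the $W_2$ error of its output
law. For these solvers, Theorem \ref{thm:lower} is also a lower bound in
$W_2$.
\end{remark}

\section{Regularity of the velocity and of the endpoint}
\label{sec:regularity}
The first lemma is used to build the solvers. The second describes how a
fine perturbation of the target moves the endpoint, and is the analytic
input to the lower bound.

\subsection{Spatial analyticity and local comparison of densities}
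\begin{lemma}\label{lem:analytic}
Let $p\in\Q$ and $0<t<1$. Then $v^*(t,\cdot)$ extends holomorphically to
$\{x+iy:|y|<c(1-t)\}$ with modulus at most $C(1+|x|)$. Moreover,
\begin{equation}\label{eq:logdensity}
 |\nabla\log p_t(x)|\leq C(1+|x|),\qquad
 |\partial_t\log p_t(x)|\leq C(1+|x|)^2 .
\end{equation}
\end{lemma}
\begin{proof}
The numerator and denominator of the posterior mean in
\eqref{eq:posterior} are entire in $b$. Let $V=Y-m$ under
$\Pi_{\lambda,b}$. Proposition \ref{prop:known}(ii) gives
$\E|V|^2\leq C(1-t)^2$. Replacing $x$ by $x+iy$ adds $i\beta$ to $b$, where
$\beta=ty/(1-t)^2$, and changes the mean to
\[
 m+\E[Ve^{i\beta^\top V}]\big/\E e^{i\beta^\top V}.
\]
We have
$|\E e^{i\beta^\top V}-1|\leq|\beta|^2\E|V|^2/2\leq1/2$ when
$|y|<c(1-t)$. The mean then changes by at most $C(1-t)$, and the velocity
by at most $C$.

For $t\leq1/2$, the gradient bound follows from
$\nabla\log p_t(x)=\{tv^*(t,x)-x\}/(1-t)$. For $t\geq1/2$, it follows from
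$p_t(x)=t^{-d}q_h(x/t)$ and the bound on $\nabla\ell_h$. The continuity
equation
$\partial_t\log p_t=-\operatorname{div}v^*-v^{*\top}\nabla\log p_t$ gives
the last bound.
\end{proof}

\subsection{Response of the endpoint to a fine perturbation}
\begin{lemma}[Endpoint expansion]\label{lem:response}
Fix $b_0\geq1$ and let $0<\eta\leq1$. Let $\Psi$ be smooth and supported in
$\{|y|\leq b_0\}$, with $\|D^j\Psi\|_\infty\leq\eta^{r+4-j}$ for
$0\leq j\leq6$. Suppose that $p$ and $\tilde p=p+\Delta^2\Psi$ belong to
$\Q$, that $p$ is $b_0$-Lipschitz, and that both densities are at least
$\varphi(\cdot-\mu)/2$ for some $|\mu|\leq b_0$. Then, for $|z|\leq b_0$
and $y=F_p(z)$,
\[
 |F_{\tilde p}(z)-y|\leq C\eta^{r+1},\qquad
 \Bigl|F_{\tilde p}(z)-y+\frac{\nabla\Delta\Psi(y)}{p(y)}\Bigr|
 \leq C\eta^{r+2},
\]
where $C$ depends only on $d$, $r$, $\mathbf H$ and $b_0$.
\end{lemma}
\begin{proof}
Put $w=\Delta^2\Psi$, and mark objects attached to $\tilde p$ with a tilde.
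The trajectories $x_t$ and $\tilde x_t$ started at $z$ remain in a ball of
fixed radius. All pointwise bounds below are on the ball of twice that
radius.

\textit{Step 1: The interval $0\leq t\leq1/2$.}
In \eqref{eq:posterior} we have $\lambda\leq1$ and $|b|+|m|\leq C$. With
$\mathcal L(y')=e^{b^\top y'-\lambda|y'|^2/2}$,
\[
 \tilde m-m=\frac{\int(y'-m)\mathcal L(y')w(y')\,dy'}
                 {\int\mathcal L(y')\tilde p(y')\,dy'} .
\]
The denominator is at least $c$. Four integrations by parts bound the
numerator by $C\|\Psi\|_\infty\leq C\eta^{r+4}$. Gronwall's inequality
gives $|\tilde x_{1/2}-x_{1/2}|\leq C\eta^{r+4}$.

\textit{Step 2: Separation of the trajectories.}
For $t\geq1/2$, set $h=(1-t)/t$ and $z_h=x_t/t$. By \eqref{eq:tweedie},
$dz_h/dh=-h\nabla\ell_h(z_h)$, and $z_0=y$. Let $w_h=w*\varphi_{h^2}$ and
$\kappa_h=1+h/\eta$, so that $\kappa_h\leq2/\eta$. Placing all derivatives
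either on $\Psi$ or on the Gaussian kernel gives
\begin{equation}\label{eq:wh}
 \|D^jw_h\|_\infty\leq C\eta^{r-j}\kappa_h^{-4-j},\qquad j=0,1,2 .
\end{equation}
Since
$\nabla\tilde\ell_h-\nabla\ell_h=(\nabla w_h-w_h\nabla\ell_h)/\tilde q_h$,
the difference $\theta_h=\tilde z_h-z_h$ satisfies
\begin{equation}\label{eq:theta}
 \theta_h=\theta_1
 +\int_h^1s\{\nabla\ell_s(\tilde z_s)-\nabla\ell_s(z_s)\}\,ds
 +\int_h^1s\,\frac{\nabla w_s-w_s\nabla\ell_s}{\tilde q_s}(\tilde z_s)\,ds .
\end{equation}
Here $\tilde q_s\geq c$, $|\nabla\ell_s|\leq C$ and
$s\|D^2\ell_s\|_\infty\leq H_2$. By \eqref{eq:wh}, the last integral is at
most
$C\int_h^\infty s\eta^{r-1}\kappa_s^{-5}ds\leq C\eta^{r+1}\kappa_h^{-3}$.
Step 1 gives the same bound for $\theta_1$. This bound increases as $h$
decreases, so Gronwall's inequality yields
\[
 |\theta_h|\leq C\eta^{r+1}\kappa_h^{-3}.
\]
Taking $h=0$ proves the first assertion.

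\textit{Step 3: The leading term.}
Set $h=0$ in \eqref{eq:theta}. The first integral is at most
$H_2\int_0^1|\theta_s|ds\leq C\eta^{r+2}$. The term containing
$w_s\nabla\ell_s$ is at most
$C\int_0^\infty s\eta^r\kappa_s^{-4}ds\leq C\eta^{r+2}$. Next,
\[
 |\tilde z_s-y|\leq Cs^2+|\theta_s|\leq C\eta^2\kappa_s^2,\qquad
 |\tilde q_s(\tilde z_s)-p(y)|\leq C\eta\kappa_s,
\]
where the second bound uses \eqref{eq:wh} and the Lipschitz constant of
$p$. Hence
\[
 \Bigl|\frac{\nabla w_s(\tilde z_s)}{\tilde q_s(\tilde z_s)}
      -\frac{\nabla w_s(y)}{p(y)}\Bigr|\leq C\eta^r\kappa_s^{-4},
\]
and this replacement also costs $C\eta^{r+2}$. Finally, the heat equation
gives $sw_s=\partial_s(\Delta\Psi*\varphi_{s^2})$, so
\[
 \int_0^1s\nabla w_s(y)\,ds
 =(\Psi*\nabla\Delta\varphi)(y)-\nabla\Delta\Psi(y).
\]
The first term on the right is $O(\eta^{r+4})$, as is $\theta_1$.
\end{proof}

\section{Local approximation, refinement, and flow stability}
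\label{sec:upper}
Each round builds an approximation of $f$ in a tube around the current
estimate of the trajectory, and then integrates that approximation. The
approximation must be accurate for analytic fields and must preserve the
Lipschitz bound. Random shifts of its nodes control the effect of
$f-v^*$.

\subsection{A stable local approximation operator}
Let $K$ be a real even function whose Fourier transform equals one on
$[-1,1]$ and vanishes outside $[-2,2]$. Choosing the transform in the
Gevrey class of order two, for example with the usual cutoff built from
$e^{-1/s}$, ensures that
\begin{equation}\label{eq:decay}
 |K(y)|+|K'(y)|\leq Ce^{-c_0|y|^{1/2}} .
\end{equation}
Let $\chi(y)=\min\{1,(2-2|y|)_+\}$. For $y\in\R^m$, where $m\in\{1,d\}$,
and $R\geq1$, put $K_R(y)=\prod_jK(y_j)\chi(y_j/R)$. For a shift
$\omega\in[0,1]^m$ and a spacing $0<\rho\leq1$, define
\[
 Q_\rho g(x)=\sum_{a\in\Z^m}g(\rho(a+\omega))K_R(x/\rho-a-\omega).
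\]
This uses only nodes within maximum-norm distance $R\rho$ of $x$. By
\eqref{eq:decay}, both $\sum_a|K_R(y-a)|$ and $\int|K_R|$ are at most $C$.

\begin{lemma}\label{lem:kernel}
The following bounds hold uniformly in $\rho$, $\omega$ and $R$.
\begin{itemize}
\item[(a)] If $g$ is $B$-Lipschitz, then
\[
 |Q_\rho g(x)-Q_\rho g(x')|
 \leq CB|x-x'|+C(B+|g(x)|+|g(x')|)e^{-c\sqrt R}.
\]
\item[(b)] If $\|D^jg\|_\infty\leq B$ for $1\leq j\leq r$, then
$|Q_\rho g(x)-g(x)|\leq CB\rho^r+C(B+|g(x)|)e^{-c\sqrt R}$.
\item[(c)] If $g$ extends holomorphically to the polydisc of radius
$4R\rho$ about $x$ with modulus at most $B$, then
$|Q_\rho g(x)-g(x)|\leq CBe^{-c\sqrt R}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Q^\infty$ be the operator without the cutoff $\chi$, and let
$K_\infty$ be its kernel. Poisson summation gives
$\sum_{a\in\Z}(y-a)^jK(y-a)=\mathbf 1\{j=0\}$ for every $j\geq0$. Thus
$Q^\infty$ reproduces all polynomials. For $B$-Lipschitz $g$,
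\eqref{eq:decay} gives
\[
 |Q^\infty g(x)-Q_\rho g(x)|\leq C(B+|g(x)|)e^{-c\sqrt R}.
\]
Because $\sum_a\nabla K_\infty(y-a)=0$, we may subtract $g(x)$ from each
node value when differentiating $Q^\infty g$. This bounds its derivative by
$CB$ and proves (a). Subtracting the Taylor polynomial of degree $r-1$ at
$x$ gives $|Q^\infty g(x)-g(x)|\leq CB\rho^r$ and proves (b).

For (c), let $G$ be the Taylor polynomial at $x$ of total degree
$j_0=\lfloor c_0\sqrt R/2\rfloor$. By Cauchy's estimate on complex lines,
the homogeneous Taylor term of degree $j$ is at most $B(|y|_\infty/4R)^j$
at $x+\rho y$. Hence $|g-G|\leq B4^{-j_0}$ at the nodes used by $Q_\rho$.
For every real $y$, the inequality $\log(1+s)\leq\sqrt s$ gives
\[
 |G(x+\rho y)|\leq B(1+|y|_\infty/4R)^{j_0}
 \leq Be^{c_0|y|_\infty^{1/2}/2}.
\]
The two kernels agree for $|y|_\infty\leq R/2$, so
$|(Q_\rho-Q^\infty)G(x)|\leq CBe^{-c\sqrt R}$. Since
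$Q^\infty G(x)=g(x)$, part (c) follows.
\end{proof}

\subsection{Approximation in space and time}
In the rest of this section, $\epsilon$ is sufficiently small and constants
may depend on $\Lambda$. Set
\[
 R=L^3,\qquad\tau=L^{-7},\qquad J=[\epsilon^2,1-\epsilon^2],\qquad
 u(t)=\log\frac t{1-t},\qquad\sigma=u^{-1}.
\]
The seed consists of independent uniform shifts $\omega_0\in[0,1]$ and
$\omega\in[0,1]^d$. The time nodes are $t_l=\sigma(\tau(l+\omega_0))$,
$l\in\Z$. For $0\leq\eta\leq1$, let $\rho(t)=L^{-4}\max\{1-t,\eta\}$ and
define
\[
 \mathcal S_\eta f(t,x)=\sum_lK_R\bigl(u(t)/\tau-l-\omega_0\bigr)\,
 [Q_{\rho(t_l)}f(t_l,\cdot)](x),\qquad t\in J .
\]
A node $t_l$ contributes at time $t$ only if $|u(t)-u(t_l)|\leq L^{-4}$.
In that case
\begin{equation}\label{eq:active}
 |t-t_l|\leq CL^{-4}(1-t_l),\qquad
 \tfrac12\leq\frac{1-t}{1-t_l}\leq2 .
\end{equation}
At most $CL^8$ time nodes contribute on $J$. By linear growth, there is a
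constant $C_0$ such that a true trajectory with $|\bar X_0|\leq L$ or
$|\bar X_1|\leq L$ satisfies $\sup_t|\bar X_t|\leq C_0L\leq L^2$.

\begin{lemma}\label{lem:surrogate}
Let $f$ be admissible and $t\in J$.
\begin{itemize}
\item[(a)] For $|x|,|x'|\leq2L^2$, we have
$|\mathcal S_\eta f(t,x)|\leq CL^2$ and
$|\mathcal S_\eta f(t,x)-\mathcal S_\eta f(t,x')|\leq C|x-x'|+\epsilon^2$.
\item[(b)] For $|x|\leq C_0L$, we have
$|\mathcal S_\eta v^*(t,x)-v^*(t,x)|
 \leq C\eta^r\mathbf 1\{1-t\leq2\eta\}+\epsilon^2$.
\item[(c)] For every Borel field $e$,
\[
 \E_{\omega_0,\omega}\int_J\int_{|x|\leq C_0L}
 |\mathcal S_\eta e(t,x)|^2p_t(x)\,dx\,dt\leq C\|e\|_P^2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Any fixed power of $L$ times $e^{-c\sqrt R}$ is $o(\epsilon^2)$. Part (a)
therefore follows from Lemma \ref{lem:kernel}(a).

For (b), first replace $Q_{\rho(t_l)}v^*(t_l,\cdot)$ by $v^*(t_l,\cdot)$.
If $1-t_l\geq\eta$, then $4R\rho(t_l)=4(1-t_l)/L$, and Lemmas
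\ref{lem:analytic} and \ref{lem:kernel}(c) give an error $o(\epsilon^2)$.
Otherwise $1-t\leq2\eta$ by \eqref{eq:active}, and Lemma
\ref{lem:kernel}(b) gives $C\eta^r+o(\epsilon^2)$. What remains is the
operator $Q_\tau$ applied to $u'\mapsto v^*(\sigma(u'),x)$. For complex
$|u'-u(t)|\leq1$ we have $|\sigma'(u')|\leq Ct(1-t)$. By Proposition
\ref{prop:known}(iii), this function is holomorphic and bounded by $CL$ on
a disc of radius $c/L\geq4R\tau$ about $u(t)$. Lemma \ref{lem:kernel}(c)
completes the proof of (b).

For (c), apply the Cauchy--Schwarz inequality to the weights and average
over the two shifts. With $t_s=\sigma(u(t)-\tau s)$, this gives
\[
 \E_{\omega_0,\omega}|\mathcal S_\eta e(t,x)|^2
 \leq C\iint|K_R(s)|\,|K_R(y)|\,|e(t_s,x-\rho(t_s)y)|^2\,dy\,ds .
\]
On the support of the integrand, $|t-t_s|\leq L^{-4}$ and
$|\rho(t_s)y|\leq\sqrt d/L$. For $|x|\leq C_0L$, \eqref{eq:logdensity}
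then gives $p_t(x)\leq Cp_{t_s}(x-\rho(t_s)y)$. Fix $(s,y)$ and integrate
first in $x$ and then in $t$. The change of variable in $x$ is a
translation, and $dt_s/dt\geq c$. The result is at most $C\|e\|_P^2$, and
the kernels are integrable.
\end{proof}

\subsection{Proofs of the sampling guarantees}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $|Z|>L$, return $Z$. Since $|F_p(Z)|\leq C(1+|Z|)$, this event
contributes at most $C\epsilon$ to the error. Assume that $|Z|\leq L$.

\textit{Step 1: The solver.}
Put $\delta_0=1$ and $y_0(t)\equiv0$, and define
\[
 \eta_i=\delta_{i-1}/M,\qquad\delta_i=\max\{\eta_i^{r+1},\epsilon\}.
\]
By induction, $\delta_i=\max\{M^{-s_i},\epsilon\}$. Let $\Pi_{i,t}$ be the
projection onto the closed ball of radius $L^2\delta_{i-1}$ about
$y_{i-1}(t)$. In round $i$, evaluate $f$ at every node needed to compute
$\mathcal S_{\eta_i}f(t,\cdot)$ on this ball, for all $t\in J$. Without
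further evaluations, solve
\[
 \zeta_i(t)=Z+\int_0^t\mathbf 1_J(s)\,
 \mathcal S_{\eta_i}f(s,\Pi_{i,s}\zeta_i(s))\,ds .
\]
The integrand is bounded and Lipschitz in $\zeta_i$, so the solution is
unique. Let $y_i(t)$ be the projection of $\zeta_i(t)$ onto
$\{|x|\leq L^2\}$. The output is $\widehat X=y_k(1)$.

\textit{Step 2: The number of evaluations.}
By Lemma \ref{lem:surrogate}(a), $y_{i-1}$ is $CL^2$-Lipschitz. Fix a time
node $t_l$. By \eqref{eq:active}, all balls at times to which $t_l$
contributes lie within distance $L^2\delta_{i-1}+CL^{-2}(1-t_l)$ of
$y_{i-1}(t_l)$. In units of $\rho(t_l)$, this distance is at most
$ML^6+CL^2$, and the operator extends it by $R=L^3$ in each coordinate.
Each time node thus needs at most $C(ML^6)^d$ evaluations. The round uses
at most $CM^dL^{6d+8}\leq M^dL^{6d+9}$.

\textit{Step 3: Propagation of the error.}
Define
\[
 g_i(t)=\bigl(|y_i(t)-\bar X_t|-L^2\delta_i\bigr)_+,\qquad
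 \mathcal E_i=\mathbf 1\{|Z|\leq L\}
 \int_J|\mathcal S_{\eta_i}(f-v^*)(t,\bar X_t)|\,dt .
\]
Then $g_0=0$. Since $\bar X_t$ has density $p_t$ and is independent of the
seed, Lemma \ref{lem:surrogate}(c) gives
$\E\mathcal E_i^2\leq C\|f-v^*\|_P^2$. The projection is nonexpansive, so
\[
 |\Pi_{i,s}\zeta_i(s)-\bar X_s|\leq|\zeta_i(s)-\bar X_s|+g_{i-1}(s).
\]
Subtract the integral equations for $\zeta_i$ and $\bar X$. On $J$, use
Lemma \ref{lem:surrogate}(a) to move the argument of
$\mathcal S_{\eta_i}f$ to $\bar X_s$, and then use Lemma
\ref{lem:surrogate}(b). Off $J$, use $|v^*(s,\bar X_s)|\leq CL$. We obtain
\[
 |\zeta_i(t)-\bar X_t|
 \leq C\int_0^t\{|\zeta_i(s)-\bar X_s|+g_{i-1}(s)\}\,ds
 +\mathcal E_i+C(\eta_i^{r+1}+L\epsilon^2).
\]
Passing from $\zeta_i$ to $y_i$ does not increase the error. Gronwall's
inequality gives
\begin{equation}\label{eq:round}
 |y_i(t)-\bar X_t|
 \leq C_1\Bigl\{\int_0^tg_{i-1}(s)\,ds+\mathcal E_i+\delta_i\Bigr\}.
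\end{equation}
Once $L^2\geq C_1$, it follows that
$g_i(t)\leq C_1\int_0^tg_{i-1}+C_1\mathcal E_i$. Iteration yields
\[
 g_i(t)\leq C_1\sum_{j=0}^{i-1}\frac{(C_1t)^j}{j!}\,\mathcal E_{i-j}.
\]
By Minkowski's inequality, the $L^2$ norm of the right side is at most
$C\|f-v^*\|_P$, uniformly in $i$ and $t$. Now take $i=k$ and $t=1$ in
\eqref{eq:round}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inverse}]
Write $Y=\bar X_1$, so that $F_p^{-1}(Y)=\bar X_0$. Both vectors have
Gaussian tails, and returning $Y$ when $|Y|>L$ contributes at most
$C\epsilon$. If $|Y|\leq L$, then
\[
 |\bar X_t-Y|\leq CL(1-t)\leq L^2(1-t).
\]
The whole trajectory therefore lies in a cone determined by the input. Let
$\Pi_t$ be the projection onto the ball of radius $L^2(1-t)$ about $Y$.
Evaluate $f$ at the nodes needed for $\mathcal S_0f$ on this cone. The
spacing is now $L^{-4}(1-t_l)$, so there are at most $CL^{6d}$ spatial
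nodes for each of $CL^8$ time nodes. Solve
\[
 \zeta(t)=Y-\int_t^1\mathbf 1_J(s)\,\mathcal S_0f(s,\Pi_s\zeta(s))\,ds
\]
and return $\zeta(0)$. We have
$|\Pi_s\zeta(s)-\bar X_s|\leq|\zeta(s)-\bar X_s|$. Parts (a) and (b) of
Lemma \ref{lem:surrogate}, with $\eta=0$, and Gronwall's inequality give
\[
 |\zeta(0)-\bar X_0|\leq CL\epsilon^2
 +C\int_J|\mathcal S_0(f-v^*)(t,\bar X_t)|\,dt .
\]
Part (c) finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:learned}]
Take $\epsilon=n^{-r/(d+2r)}$, so that $L\leq\log n$ and $\widehat v_n$ is
admissible for large $n$. For (a), take $M=\epsilon^{-1/s_k}$. For (b),
take $M=L$ and $k=\lceil\log_{r+1}(L/\log L)\rceil$. In both cases
$M^{-s_k}\leq\epsilon$. Conditionally on the training data,
$(\widehat X,F_p(Z))$ is a coupling of $\widehat p_n$ and $p$. Apply
Theorem \ref{thm:upper} and take expectations.
\end{proof}

\section{Lower bound from nested Gaussian perturbations}\label{sec:lower}
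We draw the target at random, with a random translation and $k$ levels of
increasingly fine perturbations. The translation hides the relevant
location at level one from the first round. Level $i$ then hides the
relevant location at level $i+1$ from round $i+1$. Gaussian smoothing
makes each evaluation depend on every perturbation, so we measure what has
been learned by the rank of a projection.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to treat $\mathbf H=\mathbf H_*$. A large constant
$\Theta\geq e$ is chosen in Step 5. All other constants depend only on $d$
and $r$.

\textit{Step 1: The random target.}
Define
\[
 \nu=N^{1/d}\sqrt{\log(eN)},\qquad M_j=\Theta^j\nu,\qquad
 \eta_0=1,\qquad\eta_j=\eta_{j-1}^{r+1}/M_j .
\]
Then $\eta_j\leq1/M_j$. Since $r+1\geq3$,
\begin{equation}\label{eq:logeta}
 \log(1/\eta_j)=\sum_{i=1}^j(r+1)^{j-i}\log M_i
 \leq(r+1)^j\log(\Theta\nu).
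\end{equation}
Choose $T\geq1$ with $\Pp(|Z|_\infty>T)\leq1/8$. For $1\leq l\leq d$, let
$\psi_l\in C_c^\infty((-1,1)^d)$ equal $y_l^3/6$ on a neighborhood of
$[-1/2,1/2]^d$. On that cube, $\nabla\Delta\psi_l$ is the $l$th unit
vector. The \emph{sites} of level $j$ are the points $a\in\Z^d$ with
$|\eta_ja|_\infty\leq T+3$.

Let $\mu$ be uniform on $[0,1]^d$, and let $\xi_j=(\xi_{j,a,l})_{a,l}$,
$1\leq j\leq k$, be standard Gaussian vectors. These variables are
independent of each other, of $Z$ and of the seed. Set
\[
 \Gamma_j=\{2(d+1)(r+1)^j\log(\Theta\nu)\}^{1/2},\qquad
 \beta_j=c_12^{-j}/\Gamma_j,
\]
\[
 \Psi_j(y)=\beta_j\eta_j^{r+4}\sum_{a,l}\xi_{j,a,l}\,\psi_l(y/\eta_j-a),
 \qquad
 \pi_i=\varphi(\cdot-\mu)+\sum_{j\leq i}\Delta^2\Psi_j .
\]
The target is $\pi_k$. Let $\Omega_j=\{|\xi_j|_\infty\leq\Gamma_j\}$. Level
$j$ has at most $C\eta_j^{-d}$ coefficients, so \eqref{eq:logeta} gives
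\begin{equation}\label{eq:omega}
 \Pp(\Omega_j^c)\leq C\eta_j^{-d}e^{-\Gamma_j^2/2}
 \leq C\Theta^{-(r+1)^j}.
\end{equation}

At most $2^d$ sites of a level contribute at any point. On $\Omega_j$, we
therefore have $\|D^m\Psi_j\|_\infty\leq Cc_12^{-j}\eta_j^{r+4-m}$ for
$m\leq r+4$. Each $\Delta^2\Psi_j$ has zero integral and zero first
moments, and is supported in $[-T-4,T+4]^d$. On this cube,
$1/\varphi(\cdot-\mu)$ has bounded derivatives of each fixed order. Fix
$c_1$ small. On $\Omega_1\cap\cdots\cap\Omega_i$, Proposition
\ref{prop:known}(iv) gives $\pi_i\in\mathcal Q_r(\mathbf H_*)$, and Lemma
\ref{lem:response} applies to the pair $(\pi_{i-1},\pi_i)$ with a fixed
$b_0$.

On that event, write $Y_i=F_{\pi_i}(Z)$. The trajectories for the target
$\varphi(\cdot-\mu)$ are $t\mu+\{t^2+(1-t)^2\}^{1/2}Z$, so $Y_0=Z+\mu$. If
$|Z|_\infty\leq T$, Lemma \ref{lem:response} gives
$\sum_{j\leq i}|Y_j-Y_{j-1}|\leq C\sum_j\Theta^{-j}\leq1$ for large
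$\Theta$. Hence $Y_i$ lies in $\mathcal C=[-T-2,T+2]^d$.

\textit{Step 2: Information available after each round.}
An evaluation at $t=1$ carries no information. By \eqref{eq:posterior}, an
evaluation at $t<1$ is a function of the $d+1$ integrals
\[
 \int(1,y)\,e^{b^\top y-\lambda|y|^2/2}\pi_k(y)\,dy .
\]
These are determined by $\mu$ and by $d+1$ linear functionals of each
$\xi_j$. The functionals depend only on the evaluation point. We use
formula \eqref{eq:posterior} even when $\pi_k$ is not a density, and extend
the answers and the solver measurably wherever they are undefined.

Let $\mathcal G_0$ be generated by $Z$ and the seed. After round $i$,
disclose all these functionals for its evaluations, at every level.
Disclose also $\mu$ and $\xi_1,\ldots,\xi_{i-1}$. Let $\mathcal G_i$ be
generated by $\mathcal G_0$ and all disclosures so far. The points of
round $i$ are $\mathcal G_{i-1}$-measurable, and $\widehat X$ is
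$\mathcal G_k$-measurable.

Let $P_i$ be the orthogonal projection onto the span of the functionals of
$\xi_i$ that arise in rounds $1,\ldots,i$. It is
$\mathcal G_{i-1}$-measurable and has rank at most $(d+1)iN$. Conditionally
on $\mathcal G_i$, the vector $\xi_i$ is Gaussian with covariance $I-P_i$.
Indeed, apart from the independent variable $\mu$, every disclosure is a
linear functional of one level, selected using earlier disclosures. By
induction on the disclosures, the levels stay conditionally independent
and Gaussian. The covariance of each is the projection onto the orthogonal
complement of its disclosed functionals.

\textit{Step 3: Few locations are exposed.}
Define the matrix $B_i(y)$ by
\[
 B_i(y)\xi=\sum_{a,l}\xi_{a,l}\,(\nabla\Delta\psi_l)(y/\eta_i-a),
\]
so that $\nabla\Delta\Psi_i(y)=\beta_i\eta_i^{r+1}B_i(y)\xi_i$. If
$y\in\mathcal C$, some site satisfies $|y/\eta_i-a|_\infty\leq1/2$. Its
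columns form the identity matrix, and so $B_i(y)B_i(y)^\top\succeq I_d$.

Let $e_{a,l}$ denote the coordinate vectors. Call a site $a$ of level $i$
\emph{exposed} if $\sum_l|P_ie_{a,l}|^2>c_2$, where $c_2$ is a small
constant. The sum of these quantities over all sites is the rank of $P_i$,
so at most $CiN$ sites are exposed. Let $E_i$ be the union of the cubes
$\eta_i(a+[-1,1]^d)$ over the exposed sites. This set is
$\mathcal G_{i-1}$-measurable.

If $y\in\mathcal C\setminus E_i$, then $B_i(y)$ has at most $d2^d$ nonzero
columns. They are bounded, and none belongs to an exposed site. Thus
$\|B_i(y)P_i\|\leq C\sqrt{c_2}\leq1/2$, and
\begin{equation}\label{eq:cov}
 B_i(y)(I-P_i)B_i(y)^\top\succeq\tfrac34I_d .
\end{equation}
Finally, let $E_{k+1}$ be the closed ball about $\widehat X$ of radius
\[
 \varrho=N^{1/d}\eta_k^{r+1}/M_k .
\]

\textit{Step 4: The endpoint avoids the next exposed set.}
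Given $\mathcal G_0$, the variable $Y_0$ is uniform on a unit cube.
Therefore
\begin{equation}\label{eq:first}
 \Pp(Y_0\in E_1)\leq CN\eta_1^d\leq C\Theta^{-d}.
\end{equation}
For $1\leq i\leq k$, consider the $\mathcal G_i$-measurable event
\[
 A_i=\{|Z|_\infty\leq T\}\cap\Omega_1\cap\cdots\cap\Omega_{i-1}
 \cap\{Y_{i-1}\notin E_i\}.
\]
On $A_i$, set
\[
 Y_i^\circ=Y_{i-1}
 -\frac{\beta_i\eta_i^{r+1}}{\pi_{i-1}(Y_{i-1})}\,B_i(Y_{i-1})\xi_i .
\]
Every factor except $\xi_i$ is $\mathcal G_i$-measurable, and
$0<\pi_{i-1}\leq1$. By \eqref{eq:cov}, the conditional law of $Y_i^\circ$
given $\mathcal G_i$ is Gaussian with density at most
$C(\beta_i\eta_i^{r+1})^{-d}$. On $A_i\cap\Omega_i$, Lemma
\ref{lem:response} gives
\[
 |Y_i-Y_i^\circ|\leq C\eta_i^{r+2}\leq C\eta_i^{r+1}/M_i .
\]
The set $E_{i+1}$ is $\mathcal G_i$-measurable. For $i<k$, it is a union of
at most $C(i+1)N$ cubes of side $2\eta_{i+1}\leq2\eta_i^{r+1}/M_i$. For
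$i=k$, it is a ball of radius $\varrho$. In both cases its
$C\eta_i^{r+1}/M_i$-neighborhood has volume at most
$C(i+1)N(\eta_i^{r+1}/M_i)^d$. Multiplying this volume by the density bound
gives
\begin{equation}\label{eq:avoid}
 \Pp\bigl(A_i\cap\Omega_i\cap\{Y_i\in E_{i+1}\}\bigr)
 \leq C(i+1)N(\beta_iM_i)^{-d}.
\end{equation}

\textit{Step 5: Choice of the scale constant.}
Since $\log(\Theta\nu)\leq C\log\Theta\,\log(eN)$,
\[
 \beta_iM_i\geq\frac{cN^{1/d}}{\sqrt{\log\Theta}}
 \Bigl(\frac{\Theta}{2\sqrt{r+1}}\Bigr)^i .
\]
Consequently the sum of the bounds \eqref{eq:omega}, \eqref{eq:first} and
\eqref{eq:avoid}, over all levels, tends to zero as $\Theta\to\infty$,
uniformly in $k$ and $N$. Fix $\Theta$ so that this sum is at most $1/8$.
With probability at least $3/4$, none of these events occurs and
$|Z|_\infty\leq T$. Then $A_1,\ldots,A_k$ hold in turn,
$\pi_k\in\mathcal Q_r(\mathbf H_*)$, and $Y_k\notin E_{k+1}$. By Fubini's
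theorem, some fixed target $p$ in the class satisfies
$\Pp\{|\widehat X-F_p(Z)|>\varrho\}\geq1/2$.

It remains to evaluate $\varrho$. We have
\[
 \varrho=\frac{1}{\Theta^k\sqrt{\log(eN)}}
 \prod_{j=1}^k(\Theta^j\nu)^{-(r+1)^{k-j+1}}.
\]
The exponents $(r+1)^{k-j+1}$ sum to $s_k$. Also
\[
 \sum_{j=1}^kj(r+1)^{k-j+1}\leq(r+1)^k\Bigl(\frac{r+1}r\Bigr)^2
 \leq\frac94s_k,\qquad k\leq\frac{s_k}3 .
\]
Hence $\varrho\geq\{\Theta^3N^{1/d}\log(eN)\}^{-s_k}$.
\end{proof}

\begin{remark}[Stronger forms of access]
The proof uses an evaluation only through $d+1$ linear functionals of the
target density. Theorem \ref{thm:lower} therefore remains true, with a
different constant, if an evaluation returns any fixed number of such
functionals. In particular, the exponent is unchanged when the solver also
receives $p_t(x)$ and the spatial derivatives of $v^*$ up to a fixed order.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:depth}]
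Theorem \ref{thm:lower} gives
$\mathfrak e(k,N)\geq\frac12\{CN^{1/d}\log(eN)\}^{-s_k}$. This is the first
lower bound. Since $(r+1)^k\leq s_k\leq\frac32(r+1)^k$, it also shows that
$\mathfrak e(k,N)\leq\epsilon$ forces $(r+1)^k\geq cL/\log N$.

For fixed $k$, apply Theorem \ref{thm:upper} with $f=v^*$,
$\epsilon=N^{-s_k/d}$ and $M=(N/L^{6d+9})^{1/d}$. For the depth, apply it
with accuracy $\epsilon/(2C)$ and $M=N^{1/(3d)}$, where $C$ is the constant
in that theorem. Each round then uses at most $C'N^{1/3}L^{6d+9}\leq N$
evaluations. The error is at most $\epsilon$ as soon as
$(r+1)^k\log M\geq\log(2C/\epsilon)$.
\end{proof}

\section{Related work}\label{sec:related}
Three lines of work are relevant: accurate sequential solvers, parallel
sampling in high dimension, and the role of adaptivity in numerical
problems.

The target class, Proposition \ref{prop:known} and the estimator are due to
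\citet{gao2024}. Lemma \ref{lem:analytic} is a spatial version of their
argument for time analyticity, and they also combine spatial and temporal
operators of bounded norm. \citet{gaojiao2026} analyze Runge--Kutta methods
of fixed order for H\"older densities on a cube. They randomize the time
grid to relate errors at the stages to the regression risk, and our shifts
serve the same purpose. \citet{gatmiry2026} use polynomial collocation to
obtain polylogarithmic dependence on the accuracy for Gaussian convolutions
of compactly supported laws. Table \ref{tab:comparison} lists these
guarantees. They concern different targets, and the last one also tracks
the dependence on dimension.

\begin{table}[!ht]
\caption{Sequential rounds needed for accuracy $\epsilon$, with
$L=\log(1/\epsilon)$. Dimension and class constants are fixed, and
$\widetilde O$ hides powers of $L$.}
\label{tab:comparison}
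\centering
\begin{tabularx}{\linewidth}{@{}p{0.27\linewidth}p{0.28\linewidth}X@{}}
\toprule
Result & Targets & Rounds\\
\midrule
\citet{gao2024} & GCR$(r)$ & $\widetilde O(\epsilon^{-1})$\\[2pt]
\citet{gaojiao2026} & H\"older on a cube &
$\widetilde O(\epsilon^{-1/q})$ for each fixed order $q$\\[2pt]
\citet{gatmiry2026} & Gaussian convolutions & $L^{O(1)}$\\[2pt]
Corollary \ref{cor:depth} & GCR$(r)$ &
$\log_{r+1}(L/\log L)+O(1)$, necessary and sufficient with
$L^{12d+18}$ evaluations per round\\
\bottomrule
\end{tabularx}
\end{table}

Parallel Picard iteration for diffusion models was proposed by
\citet{shih2023}. \citet{chen2024} and \citet{gupta2025} prove guarantees
with a number of rounds polylogarithmic in the dimension and the inverse
accuracy. On the negative side, \citet{xun2026} bound the total number of
approximate score evaluations from below, and \citet{kou2026} prove lower
bounds on rounds. \citet{dogariu2026} finds sharp trade-offs between rounds
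and evaluations for log-concave sampling. These obstructions come from
large dimension or conditioning, and they apply to arbitrary samplers. Ours
comes from finite smoothness, is present in every dimension with an exact
velocity, and concerns the flow map. The rejection samplers of
\citet{chen2026} reach high accuracy without following that map. We know
of no earlier lower bound on the rounds needed to compute it as a function
of the accuracy.

That adaptive evaluations help for general initial value problems is
classical \citep{kacewicz1984}. Doubly logarithmic numbers of rounds occur
in parallel maximum finding \citep{valiant1975} and in batched bandits
\citep{perchet2016}. Hiding one new piece of an instance per round is the
method of \citet{nemirovski1994} in parallel optimization. Gaussian priors
and conditioning on adaptive linear information are standard tools of
information-based complexity \citep{traub1988,heinrich1992}. The operator
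in Lemma \ref{lem:kernel} is a quasi-interpolant in the sense of
\citet{strang1973}. The new step in the lower bound is to connect
successive scales through Lemma \ref{lem:response}. Its relative error of
order $\eta$ is just small enough for the argument to start at the first
round.

\section{Conclusion and discussion}
Under Gaussian-channel regularity, each round of parallel evaluations can
raise the error in the flow map to the power $r+1$, after a gain of
$N^{-1/d}$, and no solver does better beyond logarithmic factors. The
polynomial number of Euler steps in the existing learning guarantee can
thus be replaced by a doubly logarithmic number of rounds, whose optimal
value is determined up to an additive constant. The difficulty lies in the
unknown endpoint. When the endpoint is supplied, as in encoding, one round
is enough.

Several questions remain. The logarithmic factors in Corollary
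\ref{cor:depth} do not match. The size $L^{6d+9}$ of a round is far from
practical in high dimension, and it would be useful to know the depth when
rounds must have size polynomial in $d$. Finally, we have not determined
the corresponding trade-off for samplers that are judged only by their
output law.

\end{document}
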